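# First-Extinction Law for Self-Trained Random Walks on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benati et al. describe the first loss of a state under repeated resampling by zero-drift square-root diffusions. They apply this law to a self-trained Markov chain through its stationary distribution. We ask what the law becomes when a state can be reached only through a long sequence of other states. We answer for random walks on trees, refitted by maximum likelihood to $N$ excursions from a leaf. For a fixed number of branches, edges of negligible resistance, and $N$ much larger than the total resistance, we find the exact limit law. It is governed by a square-root diffusion that runs along the tree with negative drift, the squared Bessel process of dimension $-2$. On a segment of $L$ edges with $1\ll L\ll N$, the first-extinction time is asymptotically $3N/(L\Gamma_2)$, where $\Gamma_2$ is a gamma variable of shape 2. We also treat simple random walk on any $M$-state trees whose cover time $t_{\rm cov}$ is much larger than both $M\log M$ and the maximal hitting time, and much smaller than the mean training length $\mathcal N$. There the first extinction occurs after $(3+o(1))\mathcal N/t_{\rm cov}$ generations.

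---

A model fitted to a finite sample of its own output cannot recover a state that the sample missed. This mechanism underlies allele loss in genetics [2–4], structural drift in sequential learning [5], and model collapse [6,7]. For $N$ independent draws per generation from $M$ states, Benati, Londei, Lanzieri and Loreto [1] approximate the law of the first-extinction time $\tau$ by

$$
P(\tau>t)=\prod_{i=1}^M\gamma\!\left(1,\frac{2Np_i}{t}\right),\qquad \gamma(\nu,x)=\int_0^x u^{\nu-1}e^{-u}\,du. \tag{1}
$$

They prove that its mean is the Wright–Fisher value of Baxter et al. [2]. They also find that it fits a network retrained on a 30-state Markov chain, with $p$ the stationary distribution.

A trajectory, however, reaches a state only by passing through others, whose transitions are being resampled too. What replaces Eq. (1) when these sequences are long? Crutchfield and Whalen [5] simulate the refitting of small automata. Riis [7] treats finite samples for unigrams and infinite corpora for $n$-grams. We have found no limit law in the literature for the first extinction of a chain with memory. We obtain one on trees. All proofs are in the Supplementary Information.

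To define the process, take a tree with $M$ vertices, rooted at a leaf $o$. For $v\ne o$, let $r_v>0$ be the resistance of the edge from $v$ to its parent, scaled so that the edge at $o$ has resistance 1. The initial chain $P_0$ chooses an edge with probability proportional to $1/r_v$. Every irreducible nearest-neighbour chain without holding on a finite tree has this form.

In generation $s\ge1$ we sample $N$ independent excursions from $o$ under $P_{s-1}$. Let $n_s(v)$ count the steps into $v$ from its parent. The empirical transition matrix $P_s$ is the walk with conductances $n_s(v)$. The first-extinction time is

$$
\tau=\min\{s:\ n_s(v)=0\text{ for some }v\neq o\}.
$$

The first training set has mean length $\mathcal N=2N\sum_v 1/r_v$. We write $r_{\max}$ for the largest edge resistance.

The idea is to fix a horizon $t$ and follow all $t$ generations at once, moving away from the root. State $v$ survives exactly when

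$$
C(v)=\Big(\sum_{s=1}^t\frac1{r_v\,n_s(v)}\Big)^{-1}
$$

is positive. In outline, crossing an edge of small resistance $r$ multiplies the rescaled counts $r_vn_s(v)$ by a martingale in $s$. On its natural clock this martingale is close to $1+\sqrt{2r/C}\,\beta$, with $\beta$ a Brownian motion on $[0,1]$. Thus $C$ is divided by $\int_0^1(1+\sqrt{2r/C}\,\beta_u)^{-1}du$.

Since $E(\int\beta)^2=1/3$ and $E\int\beta^2=1/2$, the increment of $C$ has mean $-r/3$ and variance $2rC/3$. As a function of the resistance $x$ from the root,

$$
\boxed{dC=-\tfrac13\,dx+\sqrt{\tfrac23\,C}\;dW,\qquad C(0)=N/t.} \tag{2}
$$

So $6C$ is a squared Bessel process of dimension $-2$. The classical Ray–Knight theorem [8], which describes a single generation, gives dimension 0; see [10] for its form on trees. Harmonic sums over generations are familiar from effective population sizes and from branching in varying environments [11]. The point here is that this one sum becomes a Markov process in space.

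To state the resulting law, fix a finite tree $\mathcal T$ rooted at a leaf, with edge lengths $\rho_e\ge0$, not all zero. Take independent standard Gaussian vectors $G_e$ in $\mathbb R^4$ and a unit vector $\mathbf e$. Working from the leaves to the root, set

$$
Z_e=\big|\sqrt{Z_e^*}\,\mathbf e+\sqrt{\rho_e}\,G_e\big|^2,
$$

where $Z_e^*$ is the largest $Z_f$ over the edges $f$ immediately below $e$, or 0 if there are none. Let $Z$ be the value on the root edge.

**Theorem 1.** *Consider a sequence of subdivisions of $\mathcal T$ in which the path replacing $e$ has resistance $(\rho_e+o(1))L$. If $r_{\max}/L\to0$ and $N/L\to\infty$, then*

$$
\boxed{\frac{L\,\tau}{N}\ \Longrightarrow\ \frac6Z.}
$$

Sampling $Z$ has a cost linear in the number of branches. For example, suppose that a fixed number of legs, of resistances $R_i\sim\rho_iL$ with $\rho_i>0$, hang from the root edge. Theorem 1 gives

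$$
P(\tau>t)=\prod_i\gamma\!\left(2,\frac{3N}{R_i\,t}\right)+o(1),\qquad \gamma(2,x)=1-(1+x)e^{-x}. \tag{3}
$$

The product form of Eq. (1) persists. Conductances replace probabilities, the shape 1 becomes 2, and the constant 2 becomes 3. Products of gamma laws also appear in Pal's work on negative mutation rates [4], where the negative drift is part of the model. Here it is produced by unbiased resampling.

For simple random walk on a segment of $L$ edges, Eq. (3) says that $L\tau/N\Rightarrow3/\Gamma_2$.

**Trees with many branches.** Let $\eta$ be the Gaussian free field on the tree: $\eta_o=0$, and the increment along the edge above $v$ is an independent centred normal variable of variance $r_v$. Put $H=E\max_v\eta_v$, and let $R$ be the largest resistance from $o$ to a vertex.

**Theorem 2.** *For any sequence of trees with $R+r_{\max}\log M=o(H^2)$ and $N/H^2\to\infty$,*

$$
\frac{H^2\,\tau}{N}\longrightarrow 6\quad\text{in probability}.
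$$

*In particular, for simple random walk with maximal hitting time $t_{\rm hit}$, if $t_{\rm hit}+M\log M\ll t_{\rm cov}\ll\mathcal N$, then*

$$
\boxed{\tau=(3+o_P(1))\,\frac{\mathcal N}{t_{\rm cov}}.}
$$

The second statement uses the relation between cover times and the free field, due to Ding, Lee and Peres and sharpened by Ding and Zhai [12,13].

For comparison, Eq. (1) is the law of $2N/T$, where $T$ is the Poissonized coupon-collector time of $p$; see [3] for the link between allele loss and coupon collecting. Its constant is therefore 2. The constant is also 2 on the star (Sec. S2.4), so the hypothesis $M\log M\ll t_{\rm cov}$ cannot be dropped.

**Model collapse.** On these trees the stationary distribution does not predict the onset of collapse. The table compares our results for simple random walk with Eq. (1), evaluated at sample size $\mathcal N$ and the stationary distribution.

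| Tree | Regime | Eq. (1) | True first-extinction time |
|---|---|---|---|
| Star | $1\ll\log M\ll N$ | $2N/\log M$ | $2N/\log M$ |
| $b$-ary tree of depth $h$ below the root edge | $b\ge2$ fixed, $1\ll h^2\ll N$ | $2N/(h\log b)$ | $3N/(h^2\log b)$ |
| Segment of $L$ edges | $1\ll L\ll N$ | $4N/\log L$ | $3N/(L\Gamma_2)$ |

The second row uses the classical value $H\sim h\sqrt{2\log b}$.

Square-root diffusions thus still govern extinction when states are reached through long paths, but they run in space and acquire a drift. Our theorems concern trees, exact maximum-likelihood fitting, and a fixed number of excursions per generation. They make no claim about the neural experiment of [1]. Graphs with cycles lack the spatial Markov property used below, and we leave open whether the constant 3 holds on, for instance, the two-dimensional torus.

---

# Supplementary Information

The letters $c,K$ denote positive universal constants, which may change from line to line.

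## S1. Analytical Derivation of the First-Extinction Law

### S1.1 Sampling all generations along the tree

We start from the standard branching description of edge crossings [8,9]. In generation $s$, the departures from $v\ne o$ are independent choices, and they end with the $n_s(v)$-th departure toward the parent. Represent these choices by Poisson clocks, and put $n_0(v)=N/r_v$. Then the counts of the children $v'$ of $v$ are generated by

$$
G_s(v)\sim\mathrm{Gamma}(n_s(v)),\qquad n_s(v')\sim\mathrm{Poisson}\Big(G_s(v)\frac{n_{s-1}(v')}{n_{s-1}(v)}\Big),
$$

independently over $v'$ given $G_s(v)$. No variable depends on a later generation or on a deeper vertex. We may therefore sample vertex by vertex instead of generation by generation.

Fix $t$. Replace each $v\neq o$ by two *nodes* $v^-$ and $v^+$, with *profiles*

$$
y_s(v^-)=r_vn_s(v),\qquad y_s(v^+)=y_s(v^-)\prod_{j\le s}\frac{G_j(v)}{n_j(v)},\qquad 1\le s\le t.
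$$

A node is *alive* if its profile is positive, and *dead* otherwise. The nodes form a tree whose root has the constant profile $N$. Its edges, called *steps*, are of two kinds:

- a *gamma step* $v^-\to v^+$, of length $r_v$;
- a *Poisson step* $v^+\to(v')^-$, of length $r_{v'}$, for each child $v'$.

Consider a step of length $r$ from a living profile $y$. Put $a_s=r/y_s$. By the formulas above, the new profile is $y'_s=y_sm_s$, where $m_0=1$ and

$$
m_s=m_{s-1}\,a_s\,\mathrm{Gamma}(1/a_s)\qquad\text{or}\qquad m_s=a_s\,\mathrm{Poisson}(m_{s-1}/a_s). \tag{S1}
$$

In the gamma case $1/a_s$ is an integer. In both cases $m$ is a martingale. The profiles form a Markov chain indexed by the tree of nodes, with siblings conditionally independent. Descendants of dead nodes are dead, and $\tau>t$ exactly when all nodes are alive.

For a living node define

$$
C=\Big(\sum_s 1/y_s\Big)^{-1},\qquad w_s=C/y_s,\qquad W_s=\sum_{j\ge s}w_j,\qquad D=\sum_sw_s^2,\qquad \kappa=\sum_sw_sW_s^2.
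$$

Set $C=0$ at dead nodes. At the root, $C=N/t$ and $D=1/t$. Telescoping $W_s^2$ and $W_s^3$ gives

$$
\sum_sw_sW_s=\frac{1+D}2,\qquad \frac13\le\kappa\le\min\Big(1,\frac13+D\Big). \tag{S2}
$$

For a step put $B=C/r$, so that $a_s=w_s/B$. Let $\langle\cdot\rangle$ and $\langle\cdot\rangle_*$ denote averages over $s$ with weights $w_s$ and $w_s^2/D$. Primes refer to the child. If the child is alive,

$$
C'=\frac C{\langle m^{-1}\rangle},\qquad D'=D\,\frac{\langle m^{-2}\rangle_*}{\langle m^{-1}\rangle^2}. \tag{S3}
$$

### S1.2 Steps far from extinction

Put $\delta_s=m_s-1$ and $\Delta=\max_s|\delta_s|$. Call the step *good* if $\Delta\le1/2$. Write $E'$ for expectation restricted to this event, given the parent profile.

**Lemma 1.** *Let $B\ge1$.*

*(a) $P(\Delta\ge x)\le2e^{-Bx^2/12}$ for $0\le x\le1/2$.*

*(b) We have*

$$
E'(C'-C)=r\big[-\tfrac16+O(D+B^{-1/2})\big],\qquad E'(C'-C)^2=rC\big[\tfrac13+O(D+B^{-1/2})\big],
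$$

$$
E'|C'-C|^3\le K(rC)^{3/2},\qquad E'D'\le D(1+K/B).
$$

*(c) The step can be coupled with a standard normal $g$ and a centred normal $\tilde g$ of variance at most 4 so that, when it is good,*

$$
\sqrt{C'}-\sqrt C=\frac{\sqrt{r\kappa}}2\,g+\frac r{\sqrt C}\,\zeta_1,\qquad \log\frac{D'}D=\sqrt{\frac rC}\,\tilde g+\frac rC\,\zeta_2,
$$

*with $E'e^{c|\zeta_i|}\le K$.*

*Proof.* (a) If $m_{s-1}\le3/2$ and $|\lambda|a_s\le1/3$, both laws in (S1) give $E[e^{\lambda(m_s-m_{s-1})}\mid m_{s-1}]\le e^{3\lambda^2a_s}$. Stop when $|\delta_s|\ge x$ and take $\lambda=\pm Bx/6$.

(b) Since $a_s\le1$, Eq. (S1) gives $1+Em_s^4\le(1+Ka_s)(1+Em_{s-1}^4)$. As $\sum a_s\le1$, Doob's inequality gives $E\Delta^4\le K$. By (a) and Cauchy–Schwarz, bad steps contribute at most $Ke^{-cB}$ to the expectation of $1+\Delta^2$. Also by (a), $E'\Delta^k\le KB^{-k/2}$ for $k=2,3$.

On a good step, (S3) expands as

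$$
\frac{C'}C=1+\langle\delta\rangle-\langle\delta^2\rangle+\langle\delta\rangle^2+O(\Delta^3),\qquad \log\frac{D'}D=2\langle\delta\rangle-2\langle\delta\rangle_*+O(\Delta^2). \tag{S4}
$$

The increments of $\delta$ are centred and orthogonal, with variances $a_s(1+O(1/B))$. Since $\langle\delta\rangle=\sum_sW_s(\delta_s-\delta_{s-1})$,

$$
E\langle\delta\rangle^2=\frac\kappa B+O(B^{-2}),\qquad E\langle\delta^2\rangle=\frac{1+D}{2B}+O(B^{-2}).
$$

Insert these in (S4) and use (S2).

(c) We use the quantile inequality of Komlós, Major and Tusnády [14]. A sum $\Sigma$ of $k$ independent unit-mean exponential, or Poisson, variables can be coupled with a standard normal $g$ so that

$$
|\Sigma-k-\sqrt k\,g|\le K\big(1+(\Sigma-k)^2/k\big)\quad\text{whenever }|\Sigma-k|\le ck.
$$

The exceptional event has probability at most $2e^{-c'k}$. Bernstein's inequality and Cauchy–Schwarz then give $Ee^{c|\omega|}\le K$ for $\omega=\Sigma-k-\sqrt k\,g$. The same bound holds for any Poisson mean, by adding an independent Poisson variable for its fractional part.

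Applying this successively in (S1) gives independent standard normals $g_s$ with

$$
\delta_s-\delta_{s-1}=\phi_s\sqrt{a_s}\,g_s+\chi_sa_s\omega_s.
$$

Here $(\phi_s,\chi_s)$ is $(m_{s-1},m_{s-1})$ for a gamma step and $(\sqrt{m_{s-1}},1)$ for a Poisson step. Hence

$$
\sqrt B\,\langle\delta\rangle=\sum_sW_s\sqrt{w_s}\,g_s+B^{-1/2}\Big[\sqrt B\sum_sW_s\sqrt{w_s}(\phi_s-1)g_s+\sum_sW_sw_s\chi_s\omega_s\Big].
$$

The first term in brackets is a martingale with conditionally Gaussian increments and total conditional variance at most $B\Delta^2$. The probability that the step is good and this term exceeds $x$ in modulus is therefore at most

$$
P(B\Delta^2\ge x,\ \text{good})+2e^{-x/2}\le4e^{-x/12}.
$$

On a good step the second term is at most $\frac32\sum w_s|\omega_s|$ in modulus, which has a bounded exponential moment by Jensen's inequality. By (a), so does $B\Delta^2$ on good steps.

The same argument applies to $\langle\delta\rangle_*$, with tail sums $W_s^*\in[0,1]$ in place of $W_s$. Now use (S4) with $g=\kappa^{-1/2}\sum W_s\sqrt{w_s}g_s$ and $\tilde g=2\sum(W_s-W_s^*)\sqrt{w_s}g_s$. ∎

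### S1.3 Steps close to extinction

The next bounds hold for every $B>0$ and every living profile. Put $Y=B\langle m\rangle$. The harmonic mean is at most the arithmetic mean, so

$$
C'\le rY,\qquad EY=B. \tag{S5}
$$

In particular, $C$ is a supermartingale along every path.

**Lemma 2.** *For a Poisson step, the child is dead with probability at least $e^{-2B}$. Moreover,*

$$
\frac{B\theta^2}{36}\le\log Ee^{\theta(Y-B)}\le4B\theta^2\qquad\text{for }|\theta|\le\tfrac18. \tag{S6}
$$

*Proof.* Iterating (S1) gives $P(m_t=0)=e^{-\lambda_0}$, where

$$
\lambda_t=\infty,\qquad\lambda_{s-1}=(1-e^{-a_s\lambda_s})/a_s. \tag{S7}
$$

The inequality $(1-e^{-x})^{-1}\ge1/x+1/2$ gives $1/\lambda_0\ge\sum a_s/2=1/(2B)$.

Similarly, $Ee^{\theta Y}=e^{B\mu_0}$, where

$$
\mu_t=0,\qquad \xi_s=\mu_s+\theta w_s,\qquad\mu_{s-1}=(e^{w_s\xi_s}-1)/w_s=:\xi_s+d_s.
$$

If $|\xi_s|\le1$, then $w_s\xi_s^2/3\le d_s\le w_s\xi_s^2$. Also $\xi_s=\theta W_s+\sum_{j>s}d_j$.

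Suppose $|\xi_j|\le2|\theta|W_j$ for all $j>s$. Then $\sum_{j>s}d_j\le4\theta^2W_s\le|\theta|W_s/2$. Backward induction therefore gives $|\theta|W_s/2\le|\xi_s|\le2|\theta|W_s$ for all $s$. So $\mu_0-\theta=\sum d_s$ lies between $\kappa\theta^2/12$ and $4\kappa\theta^2$, and (S2) finishes the proof. ∎

**Lemma 3.** *Suppose a downward path starts from a node with value $C$, and its Poisson steps have total length $\ell>0$. Then its last node is alive with probability at most $KC/\ell$.*

*Proof.* For a Poisson step let $\Phi(\theta)=-\log Ee^{-\theta C'/r}$. We bound it in three ranges.

- For $\theta\le1/8$, Eqs. (S5) and (S6) give $\Phi(\theta)\le B\theta(1-\theta/36)$.
- For $1/8\le\theta\le4$, concavity and $\Phi(0)=0$ give $\Phi(\theta)\le B\theta(1-1/288)$.
- For $\theta\ge4$, Lemma 2 gives $\Phi(\theta)\le2B$.

Thus, with $c=1/1152$ and $e^{-\infty\cdot C'}$ read as the indicator of death,

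$$
Ee^{-\theta C'}\ge\exp\Big(-\frac C{\theta^{-1}+cr}\Big),\qquad 0<\theta\le\infty.
$$

For a gamma step, Jensen's inequality gives $Ee^{-\theta C'}\ge e^{-\theta C}$. Iterating backward from $\theta=\infty$ shows that the last node is dead with probability at least $e^{-C/(c\ell)}$. ∎

### S1.4 Connection to the square-root process

Let $X$ solve $dX=-2\,dx+2\sqrt X\,dW$, absorbed at 0.

**Proposition 4.** *Consider a sequence of downward paths of total length $(2\rho+o(1))L$, with all steps of length $o(L)$. Fix profiles at their first nodes with $6C/L\to z\in(0,\infty)$ and $D\to0$. Place each node at its distance along the path divided by $2L$.*

*Then $6C/L$ converges in law, uniformly along the path, to $X$ on $[0,\rho]$ with $X_0=z$. Jointly, the indicator that the last node is alive converges to $1\{X_\rho>0\}$. On the event that it is alive, its value of $D$ tends to zero in probability.*

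*Proof.* Fix a small $\varepsilon>0$. Stop when $6C/L$ leaves $(\varepsilon,1/\varepsilon)$ or a bad step occurs. Before stopping, $B\ge\varepsilon L/(6r)\to\infty$. By Lemma 1(a), the probability of stopping at a bad step is at most $K\sum(r/\varepsilon L)^2\to0$.

The product of the factors $1+K/B$ is bounded by a constant depending on $\varepsilon$ and $\rho$. Lemma 1(b) and the maximal inequality for nonnegative supermartingales then show that $\max D\to0$ in probability before stopping.

Put $\Delta x=r/(2L)$. By Lemma 1(b), the increments of $6C/L$, restricted to good steps, have

- conditional mean $(-2+o(1))\Delta x$;
- conditional second moment $(4+o(1))(6C/L)\Delta x$;
- conditional third absolute moment $o(\Delta x)$.

These estimates hold uniformly before stopping, in probability. The coefficients of $X$ are smooth and nondegenerate on $[\varepsilon,1/\varepsilon]$. The standard diffusion approximation [15, Sec. 7.4] therefore gives convergence of the stopped process, together with its exit position and exit side.

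It remains to let $\varepsilon\to0$. Since $C$ is a supermartingale, an upper exit has probability at most $z\varepsilon+o(1)$. After a lower exit, $6C/L$ exceeds $\sqrt\varepsilon$ again with probability at most $\sqrt\varepsilon$.

Suppose the lower exit occurs before position $\rho-\sqrt\varepsilon$. Each gamma step follows a Poisson step of equal length, so the remaining Poisson length is at least $(\sqrt\varepsilon-o(1))L$. By Lemma 3, the last node is then alive with probability at most $K\sqrt\varepsilon+o(1)$.

Finally, the probability that $X$ first reaches $\varepsilon$ during $[\rho-\sqrt\varepsilon,\rho]$ tends to zero with $\varepsilon$, because its absorption time has no atoms. ∎

### S1.5 Proof of Theorem 1

Let $\hat X$ be a squared Bessel process of dimension 4. We need the following instance of Siegmund duality [17]:

$$
P_z(X_\rho>y)=P_y(\hat X_\rho<z),\qquad z>0,\ y\ge0. \tag{S8}
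$$

This is trivial for $\rho=0$. For $\rho>0$, the density of $X_\rho$ on $(0,\infty)$ is $q^{(6)}_\rho(y,z)$, the transition density from $y$ to $z$ in dimension 6 [16]. On the other side, $\hat X_\rho/(2\rho)$ is gamma with shape $2+\mathrm{Poisson}(y/2\rho)$. Differentiating this mixture in $y$ shows that the right side of (S8) also has derivative $-q^{(6)}_\rho(y,z)$. Both sides vanish as $y\to\infty$, which proves (S8).

For an edge $e$ of $\mathcal T$, fix any sequence of profiles at its top with $6C/L\to z>0$ and $D\to0$. We claim that all nodes on and below $e$ are alive with probability tending to $P(Z_e<z)$.

We use induction from the leaves. The claim for the edges below $e$ holds along every such sequence of profiles, and its limit is continuous in $z>0$. It may therefore be integrated against the convergence in Proposition 4. By conditional independence, the probability for $e$ tends to

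$$
E_z\Big[1\{X_{\rho_e}>0\}\prod_{f\text{ immediately below }e}P(Z_f<X_{\rho_e}\mid X)\Big]=P_z(X_{\rho_e}>Z_e^*)=P(Z_e<z).
$$

The last equality is (S8). This proves the claim.

Take $t=\lfloor\sigma N/L\rfloor$ with $\sigma>0$ fixed. At the root, $6C/L\to6/\sigma$ and $D=1/t\to0$. Hence $P(\tau>t)\to P(6/Z>\sigma)$. ∎

## S2. Analysis of Trees with Many Branches

### S2.1 Maximal inequalities

Put $Q=R+r_{\max}\log M$. There are at most $2M$ nodes, and every downward path has length at most $2R$.

Attach independent standard normals $g$ to the steps, and let $S(u)$ be the sum of $\sqrt r\,g$ from the root to $u$. After adding one independent standard normal for the missing first step, the field $S(v^+)$ has the law of $\sqrt2\,\eta_v$. Also, $S(v^+)-S(v^-)$ has variance $r_v$. Hence

$$
E\max S=\sqrt2\,H+O(\sqrt Q),\qquad \operatorname{Var}(\max S)\le2R. \tag{S9}
$$

The second bound is the Gaussian Poincaré inequality.

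In the next two statements the steps are sampled one at a time, ancestors first. Conditional laws are given all earlier steps.

**(I)** If each step carries a conditionally centred normal variable of variance at most $b^2r$, then the largest absolute sum from the root has expectation at most $2b\,E\max S$.

To see this, add conditionally independent normals that raise every variance to $b^2r$, and apply Jensen's inequality.

**(II)** If each step carries $\zeta\ge0$ with conditional expectation $Ee^{c\zeta}\le K$, then the largest sum of $r\zeta$ along a downward path has expectation $O(Q)$.

Indeed, $Ee^{cr\zeta/r_{\max}}\le K^{r/r_{\max}}$. Multiply along each path from the root, sum over the at most $2M$ endpoints, and apply Jensen's inequality.

### S2.2 Extinction in a forest

The Gaussian approximation of Lemma 1 fails near $C=0$. The next lemma replaces it there, and allows arbitrary profiles.

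**Lemma 5.** *Take some nodes, none an ancestor of another, and fix living profiles at them. Let $\mathcal F$ be the forest of these nodes and their descendants. Let $S^P(u)$ be the sum of $\sqrt r\,g$ over the Poisson steps from the root of its component to $u$, and put $H_P=E\max_{\mathcal F}S^P$.*

*If every root has $\sqrt C\le cH_P$, then all nodes of $\mathcal F$ are alive with probability at most $KQ/H_P^2$.*

*Proof.* For a step from a living node, put

$$
J=\sqrt B-\sqrt Y+1\{\text{child dead}\}\,g',
$$

where $g'$ is a fresh standard normal. By (S5), $EJ\ge0$, and if the child is alive then

$$
\sqrt C-\sqrt{C'}\ge\sqrt r\,J. \tag{S10}
$$

A gamma step never kills, and it has $EJ^2\le K$. Indeed, for $B\ge1$ we have $EJ^2\le E(Y-B)^2/B\le K$, and for $B<1$ we have $EJ^2\le2B$.

*Upper tails for a Poisson step.* If $|\sqrt Y-\sqrt B|\ge x$, then $|Y-B|\ge\max(x\sqrt B,x^2)$. So (S6) gives

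$$
P(|\sqrt Y-\sqrt B|\ge x)\le2e^{-x^2/16}. \tag{S11}
$$

Consequently $Ee^{cJ^2}\le K$ and $0\le EJ\le K$.

*Lower tails for a Poisson step.* We claim that, for both signs,

$$
P(\pm J\ge x)\ge e^{-Kx^2},\qquad x\ge1. \tag{S12}
$$

First let $x\le\sqrt B/3200$. Apply the Paley–Zygmund inequality to $e^{\theta(Y-B)}$, with $\theta=\mp200x/\sqrt B$. By (S6), with probability at least $e^{-Kx^2}$ we have $\mp(Y-B)\ge3x\sqrt B$. This implies $\pm(\sqrt B-\sqrt Y)\ge x$. Requiring $\pm g'\ge0$ costs a factor $1/2$.

Now let $x>\sqrt B/3200$. By Lemma 2 and (S11), for a sufficiently large universal $K_1$,

$$
P\big(\text{child dead},\ |\sqrt Y-\sqrt B|\le K_1x\big)\ge\tfrac12e^{-2B}\ge e^{-Kx^2}.
$$

Requiring also $\pm g'\ge(K_1+1)x$ proves (S12).

*A martingale coupling.* Since $EJ$ is bounded, (S12) gives, for all $x\ge0$ and a small universal $b>0$,

$$
E\big(\pm(J-EJ)-x\big)^+\ge e^{-K(1+x)^2}\ge be^{-x^2/(2b^2)}\ge E(bg-x)^+.
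$$

Thus $J-EJ$ dominates $bg$ in the convex order. By Strassen's theorem there is a coupling with $E[J-EJ\mid g]=bg$, and it can be chosen measurably in the parent profile [18].

We may therefore first draw the normals $g$ of all Poisson steps, and then draw the profiles from the roots downward, in such a way that each Poisson step satisfies

$$
E[J\mid\text{all the }g,\ \text{earlier steps}]\ge bg.
$$

The gamma steps keep their usual conditional laws. Below a dead node, set $J=bg$ on Poisson steps and $J=0$ on gamma steps.

*Conclusion.* Let $u^*$ maximize $S^P$; it is determined by the normals $g$. Along the path to $u^*$,

$$
\sum\sqrt r\,J\ge b\,S^P(u^*)+\mathcal M,
$$

where $\mathcal M$ is a sum of martingale differences conditionally on all the $g$.

We have $E\mathcal M^2\le E\sum rJ^2\le KQ$. For the Poisson steps this follows from (II) with $\zeta=J^2$. For the gamma steps it follows from their conditional bound $EJ^2\le K$. Also $\operatorname{Var}S^P(u^*)\le R$.

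By Chebyshev's inequality, $\sum\sqrt r\,J>bH_P/4$ except with probability $KQ/H_P^2$. If all nodes are alive, however, (S10) bounds this sum by the value of $\sqrt C$ at a root. Take $c=b/4$. ∎

### S2.3 Proof of Theorem 2

Fix $\alpha>0$ with $\alpha\ne1$, and let $t=\lfloor6N/(\alpha H)^2\rfloor$. Then $t\to\infty$ and $\sqrt{N/t}\sim\alpha H/\sqrt6$. We show that $P(\tau>t)$ tends to 1 if $\alpha>1$ and to 0 if $\alpha<1$.

Fix $0<\varepsilon<\alpha/\sqrt6$, to be chosen below. Call a step *regular* if every node above it has $\sqrt C>\varepsilon H$ and every earlier step on its path is good. Let $\mathcal A$ consist of the root and the endpoints of the regular steps.

Realize the regular steps by Lemma 1(c), and give all other steps fresh normals $g$. Then all the $g$ are independent standard normals, and they define the field $S$.

Regular steps have $B\ge\varepsilon^2H^2/r_{\max}\gg\log M$. By Lemma 1(a), they are all good with probability tending to one. We work on this event, applying (I) and (II) with the variables of irregular steps, and the remainders of bad steps, set to zero.

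Sum the second formula of Lemma 1(c) along paths. By (I), (II) and (S9),

$$
\max_{\mathcal A}\log(tD)=O_P\Big(\frac1\varepsilon+\frac Q{\varepsilon^2H^2}\Big)=O_P(1).
$$

So, with probability tending to one, $D\le t^{-1/2}$ throughout $\mathcal A$. By (S2), $|\sqrt\kappa-1/\sqrt3|\le D$.

Apply (I) to the variables $\sqrt r\,(\sqrt\kappa-1/\sqrt3)\,g\,1\{D\le t^{-1/2}\}$, and (II) to $|\zeta_1|$. The first formula of Lemma 1(c) then gives

$$
\max_{u\in\mathcal A}\Big|\sqrt{C(u)}-\frac{\alpha H}{\sqrt6}-\frac{S(u)}{\sqrt{12}}\Big|=o_P(H). \tag{S13}
$$

By (S9) and symmetry, $\min S=-\sqrt2H+o_P(H)$.

*The case $\alpha>1$.* Choose $\varepsilon<(\alpha-1)/\sqrt6$. By (S13), with probability tending to one every node of $\mathcal A$ has $\sqrt C>\varepsilon H$. By induction from the root, every node then belongs to $\mathcal A$ and is alive. So $\tau>t$.

*The case $\alpha<1$.* Let $\mathcal F$ be the forest rooted at the nodes of $\mathcal A$ with $\sqrt C\le\varepsilon H$. These roots are alive, since good steps do not kill. Every node outside $\mathcal A$ lies in $\mathcal F$.

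Since $\sqrt C\ge0$, Eq. (S13) gives $S\ge-\alpha\sqrt2H-o_P(H)$ on $\mathcal A$. Therefore $S$ falls by at least $(1-\alpha)\sqrt2H-o_P(H)$ from some root of $\mathcal F$ to one of its descendants.

Condition on all regular steps. The normals inside $\mathcal F$ are still independent, and the largest fall has conditional variance at most $2R=o(H^2)$. Its conditional mean $H_{\mathcal F}$ therefore satisfies

$$
H_{\mathcal F}\ge(1-\alpha)\sqrt2H-o_P(H).
$$

Split the field on $\mathcal F$ into its Poisson and gamma parts. Except at the roots of $\mathcal F$, each gamma step directly follows a Poisson step of the same length, with no branching in between. Apart from those initial gamma steps, the two parts have the same expected maximum. Hence

$$
H_{\mathcal F}\le2H_P+K\sqrt{r_{\max}\log M}.
$$

It follows that $H_P\ge(1-\alpha)H/2$ with probability tending to one. Choose $\varepsilon\le c(1-\alpha)/2$, with $c$ from Lemma 5. That lemma, applied conditionally, gives

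$$
P(\tau>t)\le\frac{KQ}{(1-\alpha)^2H^2}+o(1)\longrightarrow0.
$$

This proves $H^2\tau/N\to6$ in probability.

For simple random walk, $r_{\max}=1$, $\mathcal N=2(M-1)N$ and $t_{\rm hit}\ge(M-1)R$. Zhai [13, Cor. 1.5] proves that

$$
t_{\rm cov}=\Big(1+O\big(\sqrt{t_{\rm hit}/t_{\rm cov}}\big)\Big)(M-1)H^2.
$$

The hypotheses of the second statement therefore imply those of the first, and $6N/H^2\sim3\mathcal N/t_{\rm cov}$. ∎

### S2.4 The star

Consider simple random walk on a star rooted at a leaf, with $1\ll\log M\ll N$. Let $t=\lfloor\sigma N/\log M\rfloor$. By Lemma 1(a), the profile after the gamma step at the centre is $(1+o_P(1))N$, uniformly in $s$. Given this profile, the $M-2$ other leaves die independently, each with probability $e^{-\lambda_0}$ from (S7).

We have $0\le(1-e^{-x})^{-1}-1/x-1/2\le x/12$. The lower bound gives $\lambda_s\le2/\sum_{j>s}a_j$, so $a_s\lambda_s\le K/(t-s)$ for $s<t$. The upper bound then gives

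$$
\frac1{\lambda_0}=\frac12\sum_sa_s+O\Big(\frac{\log t}N\Big),\qquad\text{so}\qquad\lambda_0=(2+o_P(1))\frac Nt.
$$

Thus $Me^{-\lambda_0}$ tends to 0 if $\sigma<2$ and to infinity if $\sigma>2$. Since $\mathcal N\sim2MN$ and $t_{\rm cov}\sim2M\log M$,

$$
\tau=(2+o_P(1))\frac N{\log M}=(2+o_P(1))\frac{\mathcal N}{t_{\rm cov}},
$$

in agreement with Eq. (1).
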